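# On box tilings as coresets for constrained clustering of weighted images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution coresets accelerate the weight-constrained clustering of an image by passing to a coarser uniform grid. Fiedler, Gritzmann and Klemm, who introduced them, left open what happens for arbitrary positive voxel weights and for nonuniform tilings into axis-parallel boxes. We determine how far such a coarsening can go in every fixed dimension $d$. Suppose that all voxels of a box are assigned alike, and that one tiling has to serve all choices of $k$ sites and cluster weights. For least-squares costs and worst-case voxel weights, $\Theta(k\epsilon^{-\max\{2,d-1\}})$ boxes are necessary and sufficient for an approximation factor of $1+\epsilon$. If the tiling has to be a Cartesian product, the number is $\Theta((k/\epsilon^2)^d)$. For anisotropic costs with eigenvalue ratio at most $\Lambda$ there is a sharp threshold. Tilings whose size is independent of the resolution achieve every factor above $\Lambda-(\Lambda-1)/\min\{k,d\}$ and, in the worst case, no factor below it.

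## 1 Introduction

Weight-constrained clustering is used in materials science to represent polycrystals by diagrams [1, 2]. The underlying linear program has one variable for each voxel and each cluster, so the data usually have to be compressed first. For images, a natural compression merges neighboring voxels into larger boxes. The result is again an image, and a clustering of it is at once a clustering of the original voxels.

Fiedler, Gritzmann and Klemm [8] analyzed this operation for voxels of equal weight and uniform grids. They showed that $O(k^d\epsilon^{-2d/3})$ boxes preserve least-squares costs up to a factor $1+\epsilon$. For anisotropic costs they obtained an approximation that loses the ratio of the extreme eigenvalues. Their closing section asks whether the term $k^d$ can be reduced, and it proposes to study arbitrary positive weights and nonuniform tilings into axis-parallel boxes.

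The present paper gives matching lower and upper bounds for weighted images in fixed dimension, for tilings that serve all sites and all cluster weights. As long as the product structure is kept, the term $k^d$ cannot be reduced. General box tilings need only linearly many boxes in $k$. In particular, $\Theta(k/\epsilon^2)$ boxes are necessary and sufficient for $d\le3$, while for $d\ge4$ boxes are inferior to unrestricted coresets. Finally, part of the anisotropic loss can be avoided, and we determine exactly how much.

Section 2 fixes the setting and states the results, and Section 3 collects some tools. Section 4 contains the lower bounds for least-squares costs. The matching upper bounds are proved in Sections 5 and 6. Section 7 treats anisotropic costs, and Section 8 closes with remarks on the scope of the results.

## 2 Motivation, notation, and main results

The dimension $d$ is fixed. Unless stated otherwise, the constants in $O,\Omega,\Theta$ and $\lesssim$ depend only on $d$. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_t$ for the unit vectors, $\mathbf 1$ for their sum, and $E$ for the unit matrix.

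### Weighted images

A *weighted image* of resolution $\rho\in\mathbb N$ is the set $X$ of centers of the $2^{\rho d}$ voxels of side $2^{-\rho}$ in $[0,1)^d$, together with weights $\omega_x>0$. For $Y\subset\mathbb R^d$, let $\mu(Y)$ be the total weight of $X\cap Y$.

Uniform coarsening fails in this generality, since two adjacent voxels may carry almost all the weight and then have to be separated. Weights thus lead directly to nonuniform tilings.

### Weight-constrained clustering

Let $k\ge2$, and let $K=(\kappa_1,\dots,\kappa_k)$ be positive *cluster weights* with sum $\mu(X)$. A *clustering* is a family $C=(\xi_{ix})$ of nonnegative numbers with $\sum_i\xi_{ix}=1$ for all $x\in X$. It is *feasible* if $\sum_x\xi_{ix}\omega_x=\kappa_i$ for all $i\in[k]$. Given sites $S=(s_1,\dots,s_k)$ in $\mathbb R^d$ and positive definite symmetric matrices $\mathcal A=(A_1,\dots,A_k)$, let
$$\operatorname{cost}_{\mathcal A}(X,C,S)=\sum_{i,x}\xi_{ix}\omega_x\|x-s_i\|_{A_i}^2,\qquad \|y\|_A^2=y^TAy .$$
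The minimum over all feasible $C$ is denoted by $\operatorname{cost}_{\mathcal A}(X,S)$. We omit $\mathcal A$ in the least-squares case $A_1=\dots=A_k=E$. The *eigenvalue ratio* of $\mathcal A$ is the largest eigenvalue occurring in $\mathcal A$ divided by the smallest.

### Coresets

Following [7, 8], a weighted set $\tilde X$ is an *$\epsilon$-coreset* if there are an offset $\Delta\ge0$ and an *extension* $g$, mapping feasible clusterings of $\tilde X$ to feasible clusterings of $X$, such that for all $S$ and $\tilde C$
$$(1-\epsilon)\operatorname{cost}(X,g(\tilde C),S)\le\operatorname{cost}(\tilde X,\tilde C,S)+\Delta,\qquad \operatorname{cost}(\tilde X,S)+\Delta\le(1+\epsilon)\operatorname{cost}(X,S).$$

Among the geometric constructions for arbitrary data, the exponential grids of [11] lead to constrained coresets whose size involves the logarithm of the number of points [15]. The pencil coresets of [7], which build on [10], have size $O(k^2/\epsilon^{d+1})$.

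Random sampling gives smaller sets that preserve the optimal cost for all $S$ and $K$; see [5, 14]. The best bound of this kind that we know in fixed dimension is $\tilde O(k/\epsilon^2)$, due to Prabhu, Schwiegelshohn and Shyam [13, Theorem 1.1]. Their lower bounds require growing dimension. A sample, however, does not provide a subdivision of the image.

### Tilings

A *box* is a product of half-open intervals $[a_t,b_t)$. A *tiling* $\mathcal T$ is a partition of $[0,1)^d$ into finitely many boxes, its *tiles*. It is a *grid* if it is the product of $d$ partitions of $[0,1)$. A clustering is *$\mathcal T$-constant* if $\xi_{ix}=\xi_{iy}$ whenever $x$ and $y$ lie in the same tile. Let $\operatorname{cost}_{\mathcal A}(\mathcal T,S)$ be the least cost of a feasible $\mathcal T$-constant clustering. We call $\mathcal T$ an *$\epsilon$-tiling* if
$$\operatorname{cost}(\mathcal T,S)\le(1+\epsilon)\operatorname{cost}(X,S)\qquad\text{for all $K$ and $S$.}$$
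The resolution coresets of [8] are likewise independent of $K$ and $S$.

To relate this notion to coresets, replace each tile $B$ that meets $X$ by one point of weight $\mu(B)$. The *standard extension*, which is the one used in [8], assigns every voxel like the representative of its tile.

**Remark 2.1.** *Let $\epsilon\in(0,1/2]$. The centroids of an $\epsilon$-tiling form an $\epsilon$-coreset with the standard extension, for every $K$. Conversely, if some representatives of the tiles form an $\epsilon$-coreset with the standard extension for every $K$, then $\mathcal T$ is a $4\epsilon$-tiling.*

*Proof.* For the centroids $c_B$ and $\Delta=\sum_B\sum_{x\in X\cap B}\omega_x\|x-c_B\|^2$ we have $\operatorname{cost}(X,g(\tilde C),S)=\operatorname{cost}(\tilde X,\tilde C,S)+\Delta$. This gives the first claim. For the second, apply both coreset conditions to an optimal $\tilde C$ and use $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$. ∎

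### Main results

**Theorem 1.** *Let $k\ge2$, $\epsilon\in(0,1/2]$ and $p=\max\{2,d-1\}$.*

*(a) Every weighted image has an $\epsilon$-tiling with $O(k\epsilon^{-p})$ boxes.*

*(b) There is a weighted image for which every $\epsilon$-tiling has $\Omega(k\epsilon^{-p})$ boxes. If $d\ge3$ or $k\ge\epsilon^{-2}$, this holds even for tilings that have to serve only one suitable $K$. For $d\ge3$ one can take $\kappa_1=\dots=\kappa_k$.*

For $d=3$, the bound $k/\epsilon^2$ compares with $k^3/\epsilon^2$ for resolution coresets, which require equal weights, and with $k^2/\epsilon^4$ for pencil coresets. For $d\le3$ it matches the sampling bound of [13] without the logarithmic factors. For $d\ge4$, part (b) shows that tilings can be larger than samples by a factor of $\epsilon^{3-d}$, up to logarithms.

Keeping the product structure is far more expensive.

**Theorem 2.** *Let $k\ge2$ and $\epsilon\in(0,1/2]$.*

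*(a) Every weighted image has an $\epsilon$-tiling that is a grid with $O(k/\epsilon^2)$ intervals on each axis.*

*(b) There is a weighted image for which every such grid needs $\Omega(k/\epsilon^2)$ intervals on each axis, and hence $\Omega((k/\epsilon^2)^d)$ boxes. If $k\ge\epsilon^{-2}$, this holds even for one suitable $K$.*

If $\mathcal A$ has eigenvalue ratio at most $\Lambda$, comparing norms as in [8] shows that an $\epsilon$-tiling achieves the factor $(1+\epsilon)\Lambda$. The last theorem identifies the best possible factor.

**Theorem 3.** *Let $k\ge2$, $\Lambda\ge1$ and*
$$\gamma^*=\Lambda-\frac{\Lambda-1}{\min\{k,d\}} .$$

*(a) For every $\gamma>\gamma^*$ there is $N=N(d,k,\Lambda,\gamma)$ such that every weighted image has a tiling $\mathcal T$ with at most $N$ boxes and*
$$\operatorname{cost}_{\mathcal A}(\mathcal T,S)\le\gamma\operatorname{cost}_{\mathcal A}(X,S)\tag{2.1}$$
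*for all $K$, all $S$, and all $\mathcal A$ of eigenvalue ratio at most $\Lambda$.*

*(b) For $1\le\gamma<\gamma^*$ there is $c=c(d,k,\Lambda,\gamma)>0$ with the following property. For every large $\rho$ there are a weighted image of resolution $\rho$ and one such triple $(K,S,\mathcal A)$ for which (2.1) requires at least $c\rho$ boxes.*

## 3 Some basics for the analysis of tilings

### Structure of the proofs

The exponent $d-1$ arises because boxes cannot follow a tilted hyperplane. The exponent $2$ arises because the weight can be spread over $\epsilon^{-2}$ scales, each of which can be singled out by a suitable $K$. The second example adapts the geometric progressions that Huang, Huang, Huang and Wu [12] use for $k$-median on the line.

For the upper bounds, we first treat a single cube by adaptive dyadic splitting, a technique going back to Birman and Solomyak [4]. The new ingredient is the splitting rule, which depends on the position of a cube among those of similar weight in its rows.

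We then decompose the image around a set of reference points. This step uses exponential grids as in [11], approximate Voronoi cells in the spirit of [3], and the merging of cheap rings as in [5]. A slowly varying choice of mesh widths avoids logarithmic losses.

### Merging

We regard a clustering as a measure $\pi$ on pairs $(x,s)$, which gives mass $\xi_{ix}\omega_x$ to $(x,s_i)$. Coinciding sites are distinguished by their indices. For a set $B$ with $\mu(B)>0$, put
$$\operatorname{loss}(B)=\frac1{\mu(B)}\iint_{x,x'\in B}\langle x-x',s-s'\rangle\,d\pi(x,s)\,d\pi(x',s'),$$
and put $\operatorname{loss}(B)=0$ if $\mu(B)=0$. *Averaging over $B$* replaces $\xi_{ix}$, for $x\in B$, by its weighted mean over $B$.

**Remark 3.1.** *Averaging over $B$ preserves the cluster weights and changes the least-squares cost by $\operatorname{loss}(B)$.*

*Proof.* The new cost on $B$ is $\mu(B)^{-1}\iint\|x'-s\|^2$. Now symmetrize and use
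$$\|x'-s\|^2+\|x-s'\|^2-\|x-s\|^2-\|x'-s'\|^2=2\langle x-x',s-s'\rangle. \qquad ∎$$

It therefore suffices to partition $X$ into *batches* of small total loss, and to find a tiling in which no tile meets two batches.

### Power diagrams

By linear programming duality, an optimal least-squares clustering is compatible with a power diagram; see [6]. That is, there are $\beta_1,\dots,\beta_k\in\mathbb R$ such that
$$\xi_{ix}>0\quad\Longrightarrow\quad\langle x,s_i\rangle-\beta_i=\max_{l\in[k]}\bigl(\langle x,s_l\rangle-\beta_l\bigr).\tag{3.1}$$

### Dyadic cubes

A *dyadic cube* is a set $Q=2^j(z+[0,1)^d)$ with $j\in\mathbb Z$ and $z\in\mathbb Z^d$. Its side is $\ell_Q$, and $3Q$ and $5Q$ are the concentric half-open cubes of three and five times that side. For a finite set $P$, let
$$\delta_P(Q)=\operatorname{diam}_\infty(P\cap3Q)/\ell_Q\in[0,3],$$
where the empty set has diameter $0$.

**Lemma 3.2.** *If $|P|\le k$, then $\sum_Q\delta_P(Q)\lesssim k$, where the sum runs over all dyadic cubes.*

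*Proof.* We use the maximum norm and order $P=\{p_1,p_2,\dots\}$ farthest first [9]. The distances $L_b$ from $p_b$ to $\{p_1,\dots,p_{b-1}\}$, with $L_1=\infty$, are then nonincreasing.

Let $y,y'\in P\cap3Q$ realize the diameter $D>0$, and let $m$ be the last index with $L_m>D/4$. Every point of $P$ is within $D/4$ of $\{p_1,\dots,p_m\}$. Choose such points for $y$ and $y'$. They are distinct, say $p_a$ and $p_b$ with $a<b\le m$. Then $D/4<L_b\le3D/2$. Hence
$$p_b\in5Q,\qquad \ell_Q\ge 2L_b/9,\qquad \delta_P(Q)\le4L_b/\ell_Q .$$
Charge $Q$ to $b$. At most $5^d$ cubes of each size are charged to $b$, and their contributions form a geometric series with sum $O(1)$. ∎

**Lemma 3.3.** *For any $M\ge1$ dyadic subcubes of $[0,1)^d$ there is a tiling with $O(M)$ boxes in which each of them is a union of tiles.*

*Proof.* Add $[0,1)^d$ and, for any two members, the smallest dyadic cube containing both. The new cubes are the root and branching nodes of a tree with at most $M$ leaves, so the family has $O(M)$ members. Each of the $2^d$ children of a member $G$ contains at most one maximal member properly contained in $G$. The child with this member removed is a union of at most $2d$ disjoint boxes. All these boxes form the tiling. ∎

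## 4 Proof of Theorems 1 and 2: The lower bounds

### Two reductions

Our examples are weighted sets $Y\subset\mathbb Z^d$. After a translation, $Y\subset\{0,\dots,2^\rho-1\}^d$. The map $y\mapsto2^{-\rho}(y+\mathbf 1/2)$ identifies $Y$ with a set of voxels and multiplies all costs by the same constant.

**Remark 4.1.** *In lower bounds we may give weight zero to the voxels outside $Y$, and we may let sites coincide.*

*Proof.* Tilings induce only finitely many partitions of the voxels. For each partition that is to be excluded, fix an instance with $\operatorname{cost}_{\mathcal A}(\mathcal T,S)>\gamma\operatorname{cost}_{\mathcal A}(Y,S)$. Give the other voxels weight $\zeta>0$, and rescale $K$ accordingly.

As $\zeta\to0$, the limit superior of the optimal cost is at most $\operatorname{cost}_{\mathcal A}(Y,S)$, because the additional weight can be distributed in proportion to $K$. Limits of feasible $\mathcal T$-constant clusterings are feasible and $\mathcal T$-constant for $Y$. So the limit inferior of the cost of $\mathcal T$ is at least its value for $Y$. Thus all the strict inequalities persist for small $\zeta$. They also persist under small perturbations of $S$. ∎

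**Remark 4.2.** *Let $C^*$ be a feasible clustering that assigns each $y\in Y$ entirely to a cluster $i(y)$. Suppose that there are numbers $\gamma_i$ and margins $r_y\ge0$ with*
$$\|y-s_l\|^2+\gamma_l\ge\|y-s_{i(y)}\|^2+\gamma_{i(y)}+r_y\qquad(l\ne i(y)).$$
*Then every feasible $C$ satisfies*
$$\operatorname{cost}(Y,C,S)\ge\operatorname{cost}(Y,C^*,S)+\sum_y\omega_yr_y(1-\xi_{i(y)y}).$$

*Proof.* Multiply by $\xi_{ly}\omega_y$ and sum. The terms $\sum_i\gamma_i\kappa_i$ cancel. ∎

### Large $\epsilon$

Take $k$ points of weight $1$ with $y_{i+1}=y_i+e_t$, where $t\equiv i\pmod d$. Let $s_i=y_i$ and $\kappa_i=1$. The optimal cost is $0$, so any finite approximation factor requires the points to lie in different tiles. A tiling thus needs $k$ boxes, and a grid needs at least $k/d$ intervals on each axis. This proves both lower bounds when $\epsilon$ exceeds a constant depending on $d$. From now on, $\epsilon$ is sufficiently small.

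### Two tilted layers

Let $d\ge2$ and $m=\lfloor1/(64d^2(d+1)\epsilon)\rfloor\ge1$. For $a\in\{0,1\}$, consider the *layer*
$$Y_a=\{y\in\mathbb Z^d:\ 0\le y_1,\dots,y_{d-1}<m,\ \ y_1+\dots+y_d=a\},$$
which consists of $m^{d-1}$ points of weight $1$.

**Lemma 4.3.** *A box that contains $n\ge2$ points of one layer contains at least $n/d$ points of the other.*

*Proof.* Let $y\ne y'$ be points of $Y_0$ in the box. Their coordinate sums agree, so $y'_t>y_t$ for some $t$. Then $y+e_t$ lies in the box and in $Y_1$. Each point of $Y_1$ arises in this way from at most $d$ points $y$. For $y\in Y_1$, use $y-e_t$ with $y'_t<y_t$. ∎

Give $Y_0$ the site $(\frac1{2d}-m)\mathbf 1$ and $Y_1$ the site $(\frac1{2d}+m)\mathbf 1$. The squared distances from $y$ to the two sites differ by $4m|y_1+\dots+y_d-\frac12|=2m$, in favor of its own site. That site is at distance at most $4dm$.

Let $Y$ consist of $\lfloor k/2\rfloor$ translates of this configuration, placed far apart. If $k$ is odd, add a distant point of weight $m^{d-1}$, which is its own site. All cluster weights equal $m^{d-1}$. The natural clustering $C^*$ costs at most $16d^2km^{d+1}$, and Remark 4.2 applies with $\gamma_i=0$ and $r_y=2m$.

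Suppose that a tile contains $n_B\ge1$ points of $Y$. By Lemma 4.3, each cluster of $C^*$ misses at least $(n_B-1)/(d+1)$ of them. A $\mathcal T$-constant clustering therefore assigns at least this much weight of the tile differently from $C^*$.

We have $|Y|\ge km^{d-1}/2$. If there are at most $km^{d-1}/4$ tiles, the cost thus exceeds that of $C^*$ by at least
$$2m\cdot\frac{km^{d-1}}{4(d+1)}\ \ge\ \frac{\operatorname{cost}(Y,C^*,S)}{32d^2(d+1)m}\ >\ \epsilon\operatorname{cost}(Y,S).$$
Hence $\Omega(k\epsilon^{1-d})$ boxes are needed. This proves Theorem 1(b) for $d\ge3$.

### Many scales

Let $d\ge1$, $M=\lfloor1/(32d\epsilon)\rfloor\ge2$ and $J=M^2$. A *star* consists of the points $2^je_t$ with weight $4^{-j}$, for $t\in[d]$ and $0\le j\le J$. For $j<J$, the pair $\{2^je_t,2^{j+1}e_t\}$ is the *gap* $(t,j)$. A gap is *cut* if its two points lie in different tiles.

To *test* the gap $(t,j)$, we form two clusters. The points $2^ie_t$ with $i>j$ get the site $M2^je_t$, and all other points get the site $0$. The cost is at most
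$$d(J+1)+M^24^j\sum_{i>j}4^{-i}\le2dM^2 .$$
For suitable $\gamma_1,\gamma_2$, the two expressions $\|y-s_i\|^2+\gamma_i$ differ by $2M2^j(y_t-\frac32 2^j)$. So all margins are at least $M4^j$. If the gap is not cut, a $\mathcal T$-constant clustering misassigns weight at least $4^{-j-1}$. The star then contributes at least $M/4$ to the sum in Remark 4.2.

If $k\ge2J$, let $n$ be the largest multiple of $J$ with $2n\le k$. Otherwise let $n=\lfloor k/2\rfloor$. In both cases $n\ge k/4$. Let $Y$ consist of $n$ stars and $k-2n$ single points, translated by distinct multiples of $D\mathbf 1$. Each single point is a cluster with its own site. For large $D$, the margins remain valid whichever gaps are tested.

**Lemma 4.4.** *For each $t$, an $\epsilon$-tiling cuts more than $nJ/2$ of the $nJ$ gaps of direction $t$. If $k\ge2J$, this holds even if the tiling has to serve only one suitable $K$.*

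*Proof.* Otherwise at least $n/2$ stars have an uncut gap of direction $t$. Test such a gap in these stars, and any gap in the others. The natural clustering costs at most $2dnM^2$, and every feasible $\mathcal T$-constant clustering costs at least $nM/8$ more. The ratio of these numbers is $1/(16dM)>\epsilon$.

If $k\ge2J$, test instead in the $c$th star the gap $(t,j)$ with $j\equiv c+r\pmod J$. Up to order, the cluster weights depend neither on $r$ nor on $t$. On average over $r\in[J]$, at least $n/2$ of the tested gaps are uncut, and the same estimate applies. ∎

The points of all gaps of direction $t$ form a chain in the componentwise order. A box meets a chain in consecutive points, so an $\epsilon$-tiling has more than $nJ/2=\Omega(k/\epsilon^2)$ tiles.

In a grid, a gap of direction $t$ can only be cut by a subdivision point of the $t$th axis, and different gaps need different points. Since $k\ge\epsilon^{-2}$ implies $k\ge2J$, Theorems 1(b) and 2(b) are proved.

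## 5 Proof of Theorems 1 and 2: A single cube

A uniform subdivision of a cube with relative mesh width $\eta$ has $\eta^{-d}$ cells. We show that, for the purpose of bounding the loss, $O(\eta^{-p})$ cells are almost as good.

**Proposition 5.1.** *Let $W$ be a dyadic cube with $\mu(W)>0$, and let $\eta\in(0,1)$. There is a partition of $W$ into $O(\eta^{-p})$ dyadic cubes $B$ of side greater than $\eta\ell_W/2$ with the following property. For all $S$, all clusterings satisfying (3.1), and all $s_0\in\mathbb R^d$,*
$$\sum_B\operatorname{loss}(B)\lesssim\eta\ell_W\,\mu(W)^{1/3}\int_0^\infty F(r)^{2/3}\,dr,$$
*where $F(r)=\pi\{(x,s):x\in W,\ \|s-s_0\|>r\}$.*

Property (3.1) is preserved when the points are translated or scaled and when the sites are translated. So we assume $W=[0,1)^d$, $\mu(W)=1$ and $s_0=0$, and we restrict $\pi$ to $x\in W$. After rounding down, $\eta$ is a power of $2$.

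Let $I=\int_0^\infty F^{2/3}$. For $L\in2^{\mathbb Z}$, let $\pi_L(Q)$ be the mass of the pairs with $x\in Q$ and $L/2<\|s\|\le L$, and put $m_L=\pi_L(W)$. Since $F\le1$, and $F\ge m_L$ on $(L/4,L/2]$, we have
$$\int\|s\|\,d\pi\le I,\qquad\sum_LL\,m_L^{2/3}\le4I.\tag{5.1}$$

### The subdivision

The dyadic subcubes of side $h=2^j\eta$ form *level* $j$. A *row* of direction $t$ consists of the $1/h$ cubes of one level that differ only in the $t$th coordinate. For $j\ge1$, put $n=2d\lceil2^{3j/2}\rceil$. A cube $Q$ of level $j$ is

- *heavy* if $\mu(Q)>h^{d-1}$,
- *of class* $c\in[3j]$ if $2^{-c}h^{d-1}<\mu(Q)\le2^{1-c}h^{d-1}$,
- *light* if $\mu(Q)\le8^{-j}h^{d-1}$.

We *mark* all heavy cubes. In each row of each direction, we also mark the first $2n$ and the last $2n$ cubes of each class. Cubes of level $0$ are not marked. Starting from $W$, we split marked cubes into their children until only unmarked cubes remain.

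There are $h^{1-d}$ rows in each direction. Hence the number of marked cubes of level $j$ is at most
$$h^{1-d}(1+12djn)\lesssim\eta^{1-d}\,j\,2^{j(5/2-d)}.$$
For $d\ge3$ these numbers sum to $O(\eta^{1-d})$. For $d\le2$ the partition has at most $\eta^{-d}\le\eta^{-2}$ cubes anyway.

A cube $B$ of level $0$ satisfies $\operatorname{loss}(B)\le2\sqrt d\,\eta\int_{x\in B}\|s\|\,d\pi$. So level $0$ contributes $O(\eta I)$, and it remains to treat the unmarked cubes of levels $j\ge1$.

### Second differences

For $L$ with $m_L>0$, let
$$u_L(y)=\max\{\langle y,s_i\rangle-\beta_i:\ \|s_i\|\le L\}.$$
This function is convex and $L$-Lipschitz. By (3.1), if $(x,s)$ has positive mass and $\|s\|\le L$, then $s$ is a subgradient of $u_L$ at $x$. For a cube $Q$ with center $z$ and side $h$, put
$$D_{L,t}(Q)=u_L(z+dhe_t)+u_L(z-dhe_t)-2u_L(z)\ge0 .$$

**Lemma 5.2.** $\displaystyle\operatorname{loss}(Q)\le8\sum_{t\in[d]}\sum_L\pi_L(Q)D_{L,t}(Q)$.

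*Proof.* Let $g$ be a subgradient of $u_L$ at $z$, let $v(y)=u_L(y)-u_L(z)-\langle g,y-z\rangle\ge0$, and let $D=\max_tD_{L,t}(Q)$. Then $v(z\pm dhe_t)\le D$ for all $t$. By convexity, $v\le D$ on $z+[-h,h]^d$.

Let $(x,s)$ and $(x',s')$ have positive mass, with $x,x'\in Q$ and $\|s\|,\|s'\|\le L$. Then
$$\tfrac12\langle s-g,x-x'\rangle\le v\bigl(x+\tfrac12(x-x')\bigr)-v(x)\le D .$$
Adding the symmetric inequality gives $\langle x-x',s-s'\rangle\le4D$. Finally, the couples with $\max\{\|s\|,\|s'\|\}\in(L/2,L]$ have product mass at most $2\pi_L(Q)\mu(Q)$. ∎

Fix a row of direction $t$. Let $\varphi$ be the restriction of $u_L$ to the line through the centers of its cubes, parametrized by the $t$th coordinate, and let $\varphi'$ be the right derivative. For the cube centered at $\tau$ we have $D_{L,t}(Q)\le dh(\varphi'(\tau+dh)-\varphi'(\tau-dh))$. Summing over the cubes with centers in $[\tau_1,\tau_2]$ gives
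$$\sum_QD_{L,t}(Q)\le2d^2h\bigl(\varphi'(\tau_2+dh)-\varphi'(\tau_1-dh)\bigr)\le4d^2hL.\tag{5.2}$$

### Light cubes

Fix $j$, $t$ and $L$. We bound $\sum\pi_L(Q)D_{L,t}(Q)$ over the light cubes of level $j$ in two ways. First, we can use $\pi_L(Q)\le8^{-j}h^{d-1}$ and apply (5.2) to each of the $h^{1-d}$ rows. Second, we can use $D_{L,t}(Q)\le4d^2hL$ for every single cube. Thus the sum is at most
$$4d^2\eta L\,2^j\min\{8^{-j},m_L\}.$$
Summation over $j$ gives $O(\eta Lm_L^{2/3})$. By (5.1), all light cubes together contribute $O(\eta I)$.

### Cubes of one class

Fix a level $j\ge1$, a row of direction $t$, and a class. Let $\mathcal Q$ be the set of cubes of this class in this row. Their weights lie in some interval $(\nu/2,\nu]$. Let $\mathcal Q^\circ$ arise from $\mathcal Q$ by deleting the first and the last $2n$ cubes. It contains all unmarked cubes of $\mathcal Q$. Put $\Sigma=\int_{x\in\bigcup\mathcal Q}\|s\|\,d\pi$.

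**Lemma 5.3.** $\displaystyle\sum_L\sum_{Q\in\mathcal Q^\circ}\pi_L(Q)D_{L,t}(Q)\lesssim\frac{h\log(2n)}{n}\,\Sigma$.

*Proof.* Assume $\mathcal Q^\circ\neq\emptyset$, and let $\tau_1\le\tau_2$ be its extreme centers. The last $n$ cubes of $\mathcal Q$ have weight greater than $n\nu/2$. So there is a pair $(y,s)$ of positive mass with $y$ in one of these cubes and
$$\|s\|\le G:=\frac{2\Sigma}{n\nu}.$$
Let $y^+$ be the point of the center line with $y^+_t=\tau_2+dh$. Then $y_t-y_t^+\ge(n-d)h\ge nh/2$. There is a site $g$ with $\|g\|\le L$ that is a subgradient of $u_L$ at $y^+$ and satisfies $g_t=\varphi'(\tau_2+dh)$.

If $\|s\|>L$, then $g_t\le G$. Otherwise $s$ is a subgradient at $y$, and $\langle s-g,y-y^+\rangle\ge0$. The component of $y-y^+$ orthogonal to $e_t$ has norm at most $\sqrt d\,h/2$. Hence $(g_t-s_t)(y_t-y_t^+)\le\sqrt d\,Lh$. In both cases,
$$\varphi'(\tau_2+dh)\le G+2\sqrt d\,L/n .$$
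The first $n$ cubes give the same bound for $-\varphi'(\tau_1-dh)$. By (5.2),
$$\sum_{Q\in\mathcal Q^\circ}D_{L,t}(Q)\lesssim h\min\{L,\ G+L/n\}.$$

For $L\le nG$ we use $\pi_L(Q)\le\nu$. These values of $L$ contribute
$$\lesssim\nu h\sum_{L\le nG}\min\{L,2G\}\lesssim\nu hG\log(2n).$$
For $L>nG$ we use $D_{L,t}(Q)\lesssim hL/n$ and $\sum_L\sum_{Q\in\mathcal Q}L\pi_L(Q)\le2\Sigma$. Since $\nu G=2\Sigma/n$, the claim follows. ∎

We have $h\log(2n)/n\lesssim\eta j2^{-j/2}$. For fixed $j$ and $t$, the numbers $\Sigma$ of all rows and classes sum to at most $I$, by (5.1). Summing over $t$ and $j$, we find that the remaining unmarked cubes contribute $O(\eta I)$. This proves Proposition 5.1.

## 6 Proof of Theorems 1 and 2: The general case

If $|X|\le k$, the voxels themselves form the required grid. Otherwise the optimal cost $\operatorname{OPT}$ of an unconstrained least-squares clustering with $k$ sites is positive. It is a lower bound for every $\operatorname{cost}(X,S)$. Choose $P\subset[0,1)^d\setminus X$ with $|P|\le k$ and
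$$\sum_x\omega_x\operatorname{dist}(x,P)^2\le2\operatorname{OPT}.$$
We construct $O(\epsilon)$-tilings. The theorems then follow by rescaling $\epsilon$.

### Chains of Whitney cubes

A *Whitney cube* is a maximal dyadic subcube $W$ of $[0,1)^d$ with $3W\cap P=\emptyset$. We keep only those that meet $X$. They are disjoint and cover $X$. Since $\operatorname{dist}(x,P)\ge\ell_W$ on $W$,
$$\sum_W\mu(W)\ell_W^2\le2\operatorname{OPT}.\tag{6.1}$$

Call a dyadic subcube $Q$ of $[0,1)^d$ *active* if $\delta_P(Q)\ge1/4$. The *heads* are $[0,1)^d$ and the children of the active cubes. By Lemma 3.2 there are $O(k)$ heads. Let $H(Q)$ be the smallest head containing $Q$.

The *chain* of a head $H$ is the set of Whitney cubes $W$ with $H(W)=H$. Such a cube has *depth* $j$ if $\ell_W=2^{-j}\ell_H$. No subcube of a Whitney cube is active. Hence the smallest head containing a point $x\in W$ is $H(W)$.

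**Lemma 6.1.** *For every head $H$ there is a point $a_H\notin X$ with $\|x-a_H\|_\infty\le8\ell_W$ for all $W$ in the chain of $H$ and all $x\in W$. In particular, a chain has $O(1)$ cubes of each depth.*

*Proof.* Take $a_H\in P\cap3H$ if this set is nonempty, and $a_H\in H\setminus X$ otherwise. Let $H=Q_0\supset\dots\supset Q_n=W$ be the successive dyadic cubes. If $n\le2$, then $\|x-a_H\|_\infty\le2\ell_H\le8\ell_W$.

Let $n\ge3$ and $P_j=P\cap3Q_j$. For $j<n$, the set $P_j$ is nonempty by the maximality of $W$, and $Q_j$ is inactive by the minimality of $H$. So for $j\le n-3$, all of $P_j$ lies within distance less than $\ell_{Q_j}/4=\ell_{Q_{j+2}}$ of a point of $P_{j+2}$. Thus $P_j\subset5Q_{j+2}\subset3Q_{j+1}$, that is, $P_j=P_{j+1}$. It follows that $a_H\in3Q_{n-2}$, and so $\|x-a_H\|_\infty\le2\ell_{Q_{n-2}}=8\ell_W$. ∎

### Mesh widths

Let $\theta=\epsilon^2\operatorname{OPT}/k$. In the chain of $H$, let $w_j$ be the sum of $\mu(W)\ell_W^2$ over the cubes of depth $j$. With $\theta/0=\infty$, define
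$$\eta_0=\epsilon,\qquad\eta_j=\min\Bigl\{\sqrt2\,\eta_{j-1},\ \max\bigl\{\epsilon,\sqrt{\theta/w_j}\bigr\}\Bigr\},\qquad h_j=\min\{\eta_j,1\}\,2^{-j}\ell_H .$$
For $W$ of depth $j$, write $\eta_W=\eta_j$ and $h_W=h_j$. The definition gives $\eta_j\ge\epsilon$,
$$h_0=\epsilon\ell_H,\qquad h_{j+1}\le h_j/\sqrt2,\tag{6.2}$$
and, for each $W$,
$$h_W=\epsilon\ell_W\qquad\text{or}\qquad\mu(W)h_W^2\le\theta.\tag{6.3}$$
Moreover, $\eta_j^{-2}\le\frac12\eta_{j-1}^{-2}+w_j/\theta$, so $\sum_j\eta_j^{-2}\le2\epsilon^{-2}+2\sum_jw_j/\theta$. Summing over the chains and using (6.1) and Lemma 6.1, we obtain
$$\sum_W\eta_W^{-2}\lesssim k/\epsilon^2.\tag{6.4}$$

### The batches and the tilings

Call $W$ *fine* if $\eta_W<1$, and *coarse* otherwise. Each fine cube is subdivided by Proposition 5.1 with parameter $\eta_W$, and the resulting cubes are batches. In each chain, the union of all coarse cubes is one further batch.

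If all heads and all cubes of these subdivisions are unions of tiles, then no tile contains voxels of two batches. By Lemma 3.3 and (6.4), this can be achieved with
$$O\Bigl(k+\sum_{W\text{ fine}}\eta_W^{-p}\Bigr)=O\Bigl(k+\epsilon^{2-p}\sum_W\eta_W^{-2}\Bigr)=O(k\epsilon^{-p})$$
boxes.

Alternatively, extend all facets of these cubes to hyperplanes. The subdivision of a fine cube $W$ gives $O(\eta_W^{-1})$ hyperplanes for each axis. By (6.4), we obtain a grid with $O(k/\epsilon^2)$ intervals on each axis.

It remains to bound the total loss of the batches.

### The total loss

Fix $K$, $S$ and an optimal clustering. Put $\Phi=\operatorname{cost}(X,S)$ and $\delta=\delta_S$. In the following sums, $W$ is a Whitney cube and $Q\supseteq W$ is a dyadic cube, possibly larger than $[0,1)^d$.

**Lemma 6.2.** *There are numbers $m(W,Q)\in[0,2\mu(W)]$ such that*
$$\sum_{W,Q}\ell_Q^2\,m(W,Q)\lesssim\Phi,\qquad\sum_B\operatorname{loss}(B)\lesssim\sum_{W,Q}h_W\ell_Q\,\delta(Q)\,\mu(W)^{1/3}m(W,Q)^{2/3}.$$

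*Proof.* Let $W$ be fine. A pair $(x,s)$ with $x\in W$ has *type* $Q$ if $Q$ is the smallest dyadic cube containing $W$ with $s\in3Q$. Let $m(W,Q)$ be the mass of these pairs. For such a pair, $\ell_Q\le\ell_W+2\|x-s\|$.

Let $s_0$ be a site in $3Q_0$, where $Q_0\supseteq W$ is the smallest dyadic cube for which $3Q_0$ contains a site. A pair of type $Q$ then satisfies $\|s-s_0\|\le\sqrt d\,\ell_Q\delta(Q)$. Since $r\mapsto r^{2/3}$ is subadditive, the integral in Proposition 5.1 is at most $\sqrt d\sum_Q\ell_Q\delta(Q)m(W,Q)^{2/3}$. This gives the required bound on the loss in $W$.

Now let $B$ be the coarse batch of a chain. Consider the measure $\pi\otimes\pi/\mu(B)$ on couples $(x,s),(x',s')$ with $x,x'\in B$. Both of its marginals equal $\pi$ restricted to $B$. The *type* of a couple is $(W,Q)$, where

- $W$ is the larger of the Whitney cubes of $x$ and $x'$, that of $x$ in case of a tie;
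- $Q$ is the smallest dyadic cube containing $W$ with $s,s'\in3Q$.

Let $m(W,Q)\le2\mu(W)$ be the mass of these couples. By Lemma 6.1, $\|x-x'\|\lesssim\ell_W=h_W$. Further,
$$\|s-s'\|\lesssim\ell_Q\delta(Q),\qquad\ell_Q\lesssim\ell_W+\|x-s\|+\|x'-s'\| .$$
So the couples of type $(W,Q)$ contribute $O(h_W\ell_Q\delta(Q)m(W,Q))$ to $\operatorname{loss}(B)$. This suffices because $m(W,Q)\le2\mu(W)$.

In both cases, the first assertion follows by integrating the square of the bound on $\ell_Q$ and using (6.1). ∎

Put $\alpha=\alpha(W,Q)=h_W/(\epsilon\ell_Q)$, and abbreviate $\mu=\mu(W)$, $m=m(W,Q)$ and $\delta=\delta(Q)$. A term of the last sum in Lemma 6.2 equals $\epsilon\ell_Q^2\cdot\alpha\delta\mu^{1/3}m^{2/3}$. We have
$$\alpha\delta\mu^{1/3}m^{2/3}\le m+\alpha^3\delta^3\mu\qquad\text{and}\qquad\alpha\delta\mu^{1/3}m^{2/3}\le2\alpha\delta\mu .$$
Since $\delta\le3$ and $\ell_Q^2=h_W^2/(\epsilon\alpha)^2$, the term is at most a constant multiple of
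$$\epsilon\ell_Q^2\,m(W,Q)+\frac{\mu(W)h_W^2}{\epsilon}\,\delta(Q)\min\{\alpha,\alpha^{-1}\}.\tag{6.5}$$
The first summands add up to $O(\epsilon\Phi)$. For the second summands we use the alternative (6.3).

If $h_W=\epsilon\ell_W$, then $\alpha=\ell_W/\ell_Q$. Summing over $Q$ gives $O(\epsilon\mu(W)\ell_W^2)$. By (6.1), these cubes contribute $O(\epsilon\operatorname{OPT})$.

For all other cubes, $\mu(W)h_W^2/\epsilon\le\epsilon\operatorname{OPT}/k$. The next lemma shows that they also contribute $O(\epsilon\operatorname{OPT})$.

**Lemma 6.3.** $\displaystyle\sum_{W,Q}\delta(Q)\min\{\alpha,\alpha^{-1}\}\lesssim k$.

*Proof.* If $Q\subseteq H(W)$, then $H(W)=H(Q)$. So for fixed $Q$, all such $W$ lie in one chain. This chain has $O(1)$ cubes of each depth, and by (6.2) the value of $\alpha$ drops by a factor of at least $\sqrt2$ from one depth to the next. Hence $\sum_W\min\{\alpha,\alpha^{-1}\}=O(1)$. By Lemma 3.2, these terms sum to $O(k)$.

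If $Q\supsetneq H=H(W)$ and $W$ has depth $j$, then $\alpha\le2^{-j/2}\ell_H/\ell_Q$ by (6.2). These terms sum to $O(1)$ for each of the $O(k)$ heads. ∎

The total loss is therefore $O(\epsilon\Phi)$. By Remark 3.1, both tilings are $O(\epsilon)$-tilings. This completes the proofs of Theorems 1 and 2.

## 7 Proof of Theorem 3

Let $q=\min\{k,d\}$, so that $q\gamma^*=1+(q-1)\Lambda$. After scaling, $E\preceq A_i\preceq\Lambda E$ for all $i$.

### The lower bound

Let $1\le\gamma<\gamma^*$, which forces $q\ge2$. Choose an integer $\alpha\ge2$ with $\gamma^*\alpha^2/(\alpha^2+d\Lambda)>\gamma$, and put $J=\lfloor\rho/\log_2(2\alpha)\rfloor-1$. For $i\in[q]$ and $j\in[J]$, let
$$y_{ij}=(2\alpha)^j\bigl(\mathbf 1+(\alpha-1)e_i\bigr)\ \text{ have weight }(2\alpha)^{-2j},\qquad A_i=\Lambda E-(\Lambda-1)e_ie_i^T .$$
All coordinates are less than $2^\rho$. All sites lie at the origin, which Remark 4.1 permits.

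For $i<q$, let cluster $i$ consist of the points $y_{ij}$, $j\in[J]$. The clusters $q,\dots,k$ all use the matrix $A_q$ and share the points $y_{qj}$ equally. This defines $K$, and the cost is at most $qJ(\alpha^2+d\Lambda)$.

The coordinates of the points of level $j$ lie in $[(2\alpha)^j,\alpha(2\alpha)^j]$, and these intervals are disjoint. A tiling with $N$ boxes has at most $2dN$ facets. So for all but $2dN$ values of $j$, the points $y_{1j},\dots,y_{qj}$ lie in one tile.

Under any one of the matrices, these $q$ points together cost at least $\alpha^2(1+(q-1)\Lambda)=q\gamma^*\alpha^2$. Hence the approximation factor is at least
$$\Bigl(1-\frac{2dN}{J}\Bigr)\frac{\gamma^*\alpha^2}{\alpha^2+d\Lambda}.$$
This exceeds $\gamma$ if $N/J$ is below a positive constant. Theorem 3(b) follows.

### A matrix inequality

The constant $\gamma^*$ enters the upper bound through the following lemma.

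**Lemma 7.1.** *Let $\emptyset\ne I\subset[k]$, let the matrices $V_i$, $i\in I$, be positive semidefinite, and let $V=\sum_{i\in I}V_i$. Then*
$$\min_{i\in I}\operatorname{tr}(A_iV)\le\gamma^*\sum_{i\in I}\operatorname{tr}(A_iV_i).$$

*Proof.* There are $c_i\ge0$ with $V_i\preceq c_iV$ and $\sum c_i\le q$. If $q=k$, take $c_i=1$. If $q=d$, take $c_i=\operatorname{tr}(V^+V_i)$, where $V^+$ is the pseudoinverse. These numbers sum to the rank of $V$.

Put $T=\operatorname{tr}V$ and $a=\sum_i\operatorname{tr}(A_iV_i)\ge T$. Since $\Lambda E-A_i\succeq0$,
$$\Lambda T-a=\sum_i\operatorname{tr}\bigl((\Lambda E-A_i)V_i\bigr)\le q\Bigl(\Lambda T-\min_i\operatorname{tr}(A_iV)\Bigr).$$
Thus the minimum is at most $\Lambda(1-1/q)T+a/q\le\gamma^*a$. ∎

### The upper bound

In the rest of this section, constants may depend on $d$, $k$ and $\Lambda$.

**Lemma 7.2.** *For every sufficiently small $\theta>0$ there is $N'$ with the following property. For every finite weighted set $Y\subset\mathbb R^d\setminus\{0\}$ there is a partition of $\mathbb R^d$ into at most $N'$ possibly unbounded boxes such that, for all $S$ and $\mathcal A$, every clustering $C$ of $Y$ of cost $\Phi$ can be replaced by one that has the same cluster weights, is constant on the boxes, and costs at most*
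$$\gamma^*\Phi+O(\sqrt\theta)\Bigl(\Phi+\sum_y\omega_y\|y\|^2\Bigr).$$

*Proof.* Write $\sigma(Z)=\sum_{y\in Y\cap Z}\omega_y\|y\|^2$, and scale the weights so that $\sigma(Y)=1$.

*The boxes.* Let $M=\sqrt d/\theta$, and cover $Y$ by finitely many consecutive *rings*
$$[-M^j,M^j)^d\setminus[-M^{j-1},M^{j-1})^d .$$
If a whole ring lies between an inner point $y'$ and an outer point $y$, then
$$\|y'\|\le\theta\|y\|.\tag{7.1}$$

A ring with $\sigma>\theta$ is *heavy*. Group the other rings greedily, from the inside out, into maximal runs of consecutive rings with $\sigma\le\theta$, called *shells*. The heavy rings and the shells are the *blocks* $Z_1,Z_2,\dots$, numbered from the inside out. Any two consecutive blocks together have $\sigma>\theta$, so there are $O(1/\theta)$ blocks.

Each shell is one batch, and it is a union of $2d$ boxes. Each heavy ring is cut into $O((M/\theta)^d)$ boxes on which $\|y-y'\|\le\theta\|y\|$, and these boxes are batches. The central hole and the exterior take $2d+1$ further boxes.

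*Exceptional blocks.* Given $C$, put $V_{Z,i}=\sum_{y\in Y\cap Z}\xi_{iy}\omega_yyy^T$ and $V_Z=\sum_iV_{Z,i}$. Cluster $i$ is *present* in a block $Z$ if $\operatorname{tr}V_{Z,i}>\theta^2$. Let $Z_{b(i)}$ be the first block in which it is present, if there is one. The following $O(1)$ blocks are *exceptional*:

- the first and the last block;
- the blocks that contain a site, and their neighbors;
- the blocks $Z_{b(i)}$ and $Z_{b(i)+1}$.

All other shells are *regular*. Let $\Phi(Z)$ be the cost of $C$ on $Z$.

Average $C$ over all batches. Let $U$ be the union of the heavy rings and the exceptional shells. On $U$, averaging amounts to replacing each point $y$ by a random point $y'$ of its batch, and the weighted sum of the expected values of $\|y-y'\|^2$ is $O(\theta)$. By Minkowski's inequality, the new cost on $U$ is at most
$$\bigl(\sqrt{\Phi(U)}+O(\sqrt\theta)\bigr)^2\le\Phi(U)+O(\sqrt\theta)(\Phi+1).$$

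*Regular shells.* Let $Z$ be regular. By (7.1), each cluster $i$ is either *near*, with $\|s_i\|\le\theta\|y\|$ for all $y\in Z$, or *far*, with $\|y\|\le\theta\|s_i\|$ for all $y\in Z$.

Averaging changes the cost of a far cluster on $Z$ by a factor $1+O(\theta)$. Moreover, the traces $\operatorname{tr}V_{Z,i}$ of the far clusters sum to $O(\theta^2)\Phi(Z)$. For a near cluster, $\|y-s_i\|_{A_i}^2=(1\pm O(\theta))\|y\|_{A_i}^2$ on $Z$.

Let $I$ be the set of near clusters that are present in $Z$. Then $V'=V_Z-\sum_{i\in I}V_{Z,i}$ has trace $O(\theta^2)(1+\Phi(Z))$. If $I=\emptyset$, the near clusters cost $O(\operatorname{tr}V')$ after averaging, and we change nothing.

Otherwise, let $i=i(Z)\in I$ attain the minimum in Lemma 7.1 for the matrices $V_{Z,l}$, $l\in I$. Hand the shares of all near clusters on $Z$ to cluster $i$. These shares then cost at most
$$(1+O(\theta))\operatorname{tr}(A_iV_Z)\le(1+O(\theta))\Bigl(\gamma^*\sum_{l\in I}\operatorname{tr}(A_lV_{Z,l})+\Lambda\operatorname{tr}V'\Bigr).$$
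In either case, the new cost on $Z$ is at most $(\gamma^*+O(\theta))\Phi(Z)+O(\theta^2)$. The additive terms of all regular shells sum to $O(\theta)$.

*Restoring the cluster weights.* Let $Z=Z_b$ and $i=i(Z)$. As $Z$ is regular and $i$ is present in $Z$, we have $b\ge b(i)+2$. Each cluster $l$ that has lost weight to $i$ on $Z$ receives the same amount from $i$ on $Z_{b(i)}$. We take the same fraction of the share of $i$ at every point of $Z_{b(i)}$, so the clustering remains constant on the batches.

There is enough weight for all these transfers. Let $r$ be the largest norm in $Y\cap Z_{b(i)}$. Cluster $i$ has weight greater than $\theta^2/r^2$ on this block, which is exceptional and has thus only been averaged. By (7.1) and $\sigma(Y)=1$, all blocks $Z_b$ with $b\ge b(i)+2$ together have weight at most $\theta^2/r^2$.

Finally, $\|y'-s_l\|\le2\theta\|y\|$ for $y'\in Z_{b(i)}$, $y\in Z$ and near $l$. So the transfers caused by $Z$ cost at most $4\Lambda\theta^2\sigma(Z)$. Adding all contributions proves the lemma. ∎

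To prove Theorem 3(a), we may assume $|X|>k$ and use the chains of Section 6. For a head $H$, let $Y_H$ be the set of voxels in the cubes of its chain. By Lemma 6.1 and (6.1),
$$\sum_H\sum_{x\in Y_H}\omega_x\|x-a_H\|^2=O(\operatorname{OPT}),\qquad\text{and}\qquad\operatorname{OPT}\le\operatorname{cost}_{\mathcal A}(X,S).$$
Lemma 3.3, applied to the heads, gives a tiling with $O(k)$ boxes, each of which meets at most one set $Y_H$. Intersect each such box with the partition that Lemma 7.2 provides for $Y_H$, with origin $a_H$.

The number of tiles depends only on $d$, $k$, $\Lambda$ and $\theta$. Applying the lemma to the restrictions of an optimal clustering to the sets $Y_H$ yields the factor $\gamma^*+O(\sqrt\theta)$. For small $\theta$ this is at most $\gamma$, and the proof is complete.

## 8 Final remarks

The upper bounds make no use of the lattice structure of $X$. They hold for every finite weighted subset of $[0,1)^d$. Theorem 1(a) and Remark 2.1 therefore also replace the bound $O(k^2/\epsilon^{d+1})$ of [7] by $O(k\epsilon^{-\max\{2,d-1\}})$ for least-squares costs with prescribed cluster weights. The set $P$ may be any constant-factor approximate solution, and all further steps of the construction are explicit and deterministic. We have not optimized the dependence on $d$ or the size bound in Theorem 3(a).

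The lower bounds have three restrictions. First, they use voxel weights of very different magnitudes, so they do not apply to the images with equal weights studied in [8]. Second, they concern the standard extension, in which all voxels of a tile are assigned alike. Third, if $k<\epsilon^{-2}$, the bounds of Theorem 2(b) and, for $d\le2$, of Theorem 1(b) use several choices of cluster weights. We do not know the optimal sizes in these cases for tilings that may be tailored to a single $K$.
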